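# Asymptotic Validity of Data Fission – A Short Proof by Stein's Method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data fission (Leiner et al. 2025) uses external noise to turn one dataset into two, the first for choosing a model and the second for inference. In Gaussian regression with known variance the two are independent, so ordinary confidence intervals stay exact after selection. Lei (2025, Theorem 2.1) shows that the intervals are still asymptotically valid with non-Gaussian errors, an estimated variance, and a growing number of covariates.

Does this result need a high-dimensional central limit theorem? We show that it does not. Let $X\in\mathbb R^{n\times p}$ be a nonrandom design of rank $p$, and suppose that

$$Y=\mu+\epsilon,\qquad \epsilon_1,\dots,\epsilon_n \text{ iid},\qquad \mathbb E[\epsilon_i]=0,\qquad \operatorname{var}(\epsilon_i)=\sigma^2>0 .$$

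Given $\tau>0$ and an estimate $\hat\sigma\ge 0$, the procedure runs as follows.

Step 1. Draw $Z\sim N(0,I_n)$ independently of $(Y,\hat\sigma)$.

Step 2. Form $f(Y)=Y+\tau\hat\sigma Z$ and $g(Y)=Y-\tau^{-1}\hat\sigma Z$.

Step 3. Use $f(Y)$ to pick a model $M\subset\{1,\dots,p\}$.

Step 4. Take a contrast $\eta_M$, determined by $M$, in the column space of $X$.

Step 5. Report the interval $[\eta_M^\top g(Y)\pm z\sqrt{1+\tau^{-2}}\,\hat\sigma\|\eta_M\|]$, where $z=\Phi^{-1}(1-\alpha/2)$.

Write $\mathcal E$ for the event that the interval contains $\eta_M^\top\mu$. The goal is to prove

$$\mathbb P(\mathcal E)\ge 1-\alpha+o(1). \tag{1}$$

The error law and $\alpha\in(0,1)$ are fixed. Everything else, including $\tau$, may vary with $n$. A zero contrast is always covered, so for lower bounds we lose nothing by assuming $\eta_M\neq0$, and we do so throughout.

Rasines and Young (2023) obtain conditional guarantees for convex selection events. Perry, Panigrahi, and Witten (2026) treat penalized M-estimators with $p$ fixed, through finite unions of convex sets. For selection events of arbitrary shape, the only earlier proof of (1) that we know is Lei's, which we describe from the outline in his article (we have not consulted its supplement). He first replaces $\hat\sigma$ by its limit. He then compares the whole vector $X^\top Y$ with a Gaussian vector in total variation, using the entropic central limit theorem of Bubeck and Ganguly (2018). That theorem carries most of the difficulty. It rests on de Bruijn's identity, the variational formula for Fisher information of Ball, Barthe, and Naor (2003), and an optimization problem solved by Artstein et al. (2004).

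We instead apply the one-dimensional method of Stein (1972) to the scalar statistic that decides coverage. The apparent obstacle is that this statistic jumps whenever the selected model changes. We avoid it by integrating by parts only along directions in which the selection data stay constant, so that no derivative of the selection rule appears. The proof uses no entropy, Fisher information, or multivariate limit theorem. It holds for every sequence $\tau=\tau_n>0$, and it shows that two of Lei's conditions can be dropped.

Several ingredients are borrowed, and all are proved below. The variance replacement is the step taken in Lei's Lemma 2.1. The construction of a Stein kernel from a spectral gap, and the variance calculation for sums, follow Courtade, Fathi, and Pananjady (2019). Such kernels were used for univariate total variation bounds by Cacoullos, Papathanasiou, and Utev (1994). Integration by parts in both a random vector and its added Gaussian noise is the device behind the score formula of Nourdin, Peccati, and Swan (2014, eq. (5)), which is equivalent to the case $\phi\equiv1$ of our identity (A.3). Our contribution is to extend that identity to a data-dependent contrast and use it to bound the coverage error directly.

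Appendix A contains the proofs.

## 2. Main Results

Our assumptions are those of Lei (2025), with the same numbering. The first two concern the selection rule and the variance estimate.

**Assumption 2.1.** $M$ is a Borel function of $X^\top f(Y)$.

**Assumption 2.2.** For some nonrandom $\sigma_+\ge\sigma$ and positive $h_n\to0$, we have $\hat\sigma^2-\sigma_+^2=o_{\mathbb P}(h_n)$.

Let $Q=X(X^\top X)^{-1/2}$, so that $Q^\top Q=I_p$ and $H=QQ^\top$ is the hat matrix. Put

$$W=\frac{Q^\top\epsilon}{\sigma},\qquad G=Q^\top Z,\qquad R=\frac{\hat\sigma}{\sigma_+},\qquad (a,b)=\frac{(\sigma,\ \tau\sigma_+)}{\sqrt{\sigma^2+\tau^2\sigma_+^2}} .$$

Then $G\sim N(0,I_p)$ is independent of $(\epsilon,R)$, and $Q^\top f(Y)=Q^\top\mu+(\sigma/a)(aW+bRG)$. By Assumption 2.1, there is a nonrandom Borel map $u$ from $\mathbb R^p$ to its unit sphere such that

$$\eta_M/\|\eta_M\|=Q\,u(aW+bRG).$$

Define

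$$\hat T=u(aW+bRG)^\top(bW-aRG),\qquad T=u(aW+bG)^\top(bW-aG). \tag{2}$$

When $\sigma_+=\sigma$, substitution gives

$$\hat T=\frac{\eta_M^\top\{g(Y)-\mu\}}{\sigma\sqrt{1+\tau^{-2}}\,\|\eta_M\|},\qquad\text{so that}\qquad \mathcal E=\{|\hat T|\le zR\}. \tag{3}$$

The first lemma lets us work with $T$ in place of $\hat T$. Here $d_{\mathrm{TV}}(S,S')=\sup_A|\mathbb P(S\in A)-\mathbb P(S'\in A)|$.

**Lemma 2.1.** $d_{\mathrm{TV}}(\hat T,T)\le\mathbb E\min\{1,\sqrt p\,|R-1|\}$.

### 2.1. Asymptotic Coverage for Consistent Variance Estimates

The other two assumptions concern the errors and the design.

**Assumption 2.3.**

(a) $\mathrm{KL}(\epsilon_1/\sigma\,\|\,N(0,1))$ is finite.

(b) For some $c>0$ and all smooth $\psi$, $\operatorname{var}\psi(\epsilon_1)\le c^{-1}\mathbb E[\psi'(\epsilon_1)^2]$.

Lei writes (b) with a second moment on the left. That form is meant for centered functions, as in Bubeck and Ganguly (2018), since constants would violate it.

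**Assumption 2.4.** $\sqrt p\,h_n\to0$ and $pL(X)\to0$, where $L(X)=\max_iH_{ii}+n\max_{i\ne j}H_{ij}^2$.

The next lemma is the core of the proof. Its bound depends on neither the selection rule nor $\tau$.

**Lemma 2.2.** Let Assumption 2.3(b) hold. For all $a,b>0$ with $a^2+b^2=1$ and every Borel map $u$ from $\mathbb R^p$ to its unit sphere, the statistic $T$ in (2) satisfies

$$d_{\mathrm{TV}}\big(T,N(0,1)\big)\le4\delta,\qquad\text{where}\quad \delta^2=\Big(\frac1{c\sigma^2}-1\Big)\sum_{i=1}^nH_{ii}^2 .$$

Together, the two lemmas give Lei's theorem in a stronger form.

**Theorem 2.1.** Suppose that Assumptions 2.1–2.4 hold with $\sigma_+=\sigma$. Then

$$\mathbb P(\mathcal E)=1-\alpha+o(1).$$

This remains true if Assumption 2.3(a) is removed and $pL(X)\to0$ is weakened to $\sum_iH_{ii}^2\to0$.

**Example 1.** In a one-way layout with $p$ groups of common size $n/p\ge2$, we have $\sum_iH_{ii}^2=p^2/n$ and $pL(X)=(p^2+p^3)/n$. The condition on the design thus improves from $p=o(n^{1/3})$ to $p=o(n^{1/2})$.

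### 2.2. Asymptotic Coverage for Conservative Variance Estimates

The same lemmas handle $\sigma_+>\sigma$. Nothing in this subsection is needed for Theorem 2.1.

**Theorem 2.2.** Suppose that Assumptions 2.1–2.4 hold, possibly weakened as in Theorem 2.1. Then

$$\mathbb P(\mathcal E)\ge1-\alpha-\mathbb P\Big(2|\eta_M^\top Z|\ge z\sqrt{1+\tau^2}\,\|\eta_M\|\Big)+o(1). \tag{4}$$

**Remark 2.1.** Lei's Theorem 2.2 has $1-h_n$ in place of $z$ in (4). It follows from (4) whenever $z\ge1$, which includes every $\alpha\le0.31$. Some restriction on $\alpha$ is necessary for that version, since Appendix A.5 shows that it can fail when $z<1/\sqrt{2\pi}$. We make no claim about it for the remaining values of $z$.

## Appendix A. Technical Proofs

### A.1. Proof of Lemma 2.1

For $r>0$, the densities $\gamma_r$ of $N(0,r^2I_p)$ satisfy $\int\sqrt{\gamma_r\gamma_1}=\{2r/(1+r^2)\}^{p/2}$. The Cauchy–Schwarz and Bernoulli inequalities give

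$$d_{\mathrm{TV}}(rG,G)^2\le1-\Big(\int\sqrt{\gamma_r\gamma_1}\Big)^2=1-\Big(1-\frac{(r-1)^2}{1+r^2}\Big)^p\le p(r-1)^2 .$$

The final bound is trivial for $r=0$. Given $(W,R)$, the statistics $\hat T$ and $T$ are the same function of $RG$ and of $G$, respectively. Averaging over $(W,R)$ proves the lemma. ∎

### A.2. Proof of Lemma 2.2

*Step 1: a Stein kernel.* Put $\xi_i=\epsilon_i/\sigma$ and $K=1/(c\sigma^2)$. For smooth $\psi$ with bounded derivative, Cauchy–Schwarz and Assumption 2.3(b) give

$$\big(\mathbb E[\xi_1\psi(\xi_1)]\big)^2\le\operatorname{var}\psi(\xi_1)\le K\,\mathbb E[\psi'(\xi_1)^2].$$

So $\psi'\mapsto\mathbb E[\xi_1\psi(\xi_1)]$ is a well-defined linear functional of norm at most $\sqrt K$ on a subspace of $L^2$ of the law of $\xi_1$. By the Riesz representation theorem, there is a function $\kappa$ with $\mathbb E[\kappa(\xi_1)^2]\le K$ such that, for all these $\psi$,

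$$\mathbb E[\xi_1\psi(\xi_1)]=\mathbb E[\kappa(\xi_1)\psi'(\xi_1)]. \tag{A.1}$$

Taking $\psi(x)=x$ shows that $\mathbb E[\kappa(\xi_1)]=1$, and hence $\operatorname{var}\kappa(\xi_1)\le K-1$.

Let $q_i^\top$ be the $i$th row of $Q$, so that $W=\sum_i\xi_iq_i$, $\sum_iq_iq_i^\top=I_p$, and $\|q_i\|^2=H_{ii}$. Set

$$\Gamma=\sum_i\kappa(\xi_i)q_iq_i^\top,\qquad\Delta=\Gamma-I_p=\sum_i\{\kappa(\xi_i)-1\}q_iq_i^\top .$$

The summands of $\Delta$ are independent and centered, and $G$ is independent of them. In the Frobenius norm, therefore,

$$\mathbb E\|\Delta G\|^2=\mathbb E\|\Delta\|_F^2=\operatorname{var}\kappa(\xi_1)\sum_iH_{ii}^2\le\delta^2. \tag{A.2}$$

*Step 2: integration by parts with the selection data fixed.* Write $U=aW+bG$ and $V=bW-aG$. Abbreviate $u(U)$ to $u$, so that $T=u^\top V$. We claim that, for smooth $\phi$ with $\phi$ and $\phi'$ bounded,

$$\mathbb E\big[u^\top(bW-a\Gamma G)\,\phi(T)\big]=\mathbb E\big[u^\top\Gamma u\;\phi'(T)\big]. \tag{A.3}$$

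First replace $u$ by a smooth, compactly supported map $\mathbb R^p\to\mathbb R^p$, and view $\Psi_j=u_j\phi(T)$ as a function of $(W,G)$. It is bounded and its gradient is $O(1+\|V\|)$, so the expectations below exist. As a function of a single $\xi_i$, or of a single coordinate of $G$, it is smooth and either compactly supported or constant. Applying (A.1) to each $\xi_i$, and Gaussian integration by parts to $G$ given $\epsilon$, we get

$$\mathbb E[W\Psi_j]=\mathbb E[\Gamma\nabla_W\Psi_j],\qquad\mathbb E[\Gamma G\,\Psi_j]=\mathbb E[\Gamma\nabla_G\Psi_j].$$

In the coordinates $(U,V)$, the operator $b\nabla_W-a\nabla_G$ is the gradient in $V$ with $U$ held fixed. It therefore sends $\Psi_j$ to $u_j\phi'(T)\,u$, and so

$$\mathbb E\big[(bW-a\Gamma G)\,u_j\phi(T)\big]=\mathbb E\big[\Gamma u\;u_j\phi'(T)\big].$$

Taking the $j$th coordinate and summing over $j$ gives (A.3).

For the original Borel map $u$, truncation and mollification give smooth, compactly supported maps of norm at most one that converge to $u$ almost everywhere. The vector $U$ has a density because $b>0$, and (A.3) contains no derivative of $u$. Dominated convergence thus proves the claim.

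*Step 3: Stein's equation.* Let $\ell:\mathbb R\to[0,1]$ be smooth, with mean $\bar\ell$ under $N(0,1)$. The function

$$\phi(x)=e^{x^2/2}\int_{-\infty}^x\{\ell(y)-\bar\ell\}e^{-y^2/2}\,dy$$

solves $\phi'(x)-x\phi(x)=\ell(x)-\bar\ell$. Since the integral over the whole line is zero,

$$|\phi(x)|\le e^{x^2/2}\int_{|x|}^\infty e^{-y^2/2}\,dy=\int_0^\infty e^{-|x|s-s^2/2}\,ds\le\min\{2,1/|x|\}.$$

The equation then gives $|\phi'|\le2$. Now substitute $\Gamma=I_p+\Delta$ and $\|u\|=1$ into (A.3):

$$\mathbb E[\ell(T)]-\bar\ell=\mathbb E[\phi'(T)-T\phi(T)]=-\mathbb E\big[u^\top\Delta u\;\phi'(T)+a\,u^\top\Delta G\;\phi(T)\big].$$

By (A.2), the right side has absolute value at most $2\mathbb E\|\Delta\|_F+2\mathbb E\|\Delta G\|\le4\delta$. The supremum of the left side over smooth $\ell:\mathbb R\to[0,1]$ is the total variation distance. ∎

### A.3. Proof of Theorem 2.1

Since $\sum_iH_{ii}=p$, we have $\sum_iH_{ii}^2\le pL(X)\to0$, so $\delta\to0$. Also,

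$$\sqrt p\,|R-1|\le\sqrt p\,|R^2-1|\le\sqrt p\,|\hat\sigma^2-\sigma_+^2|/\sigma^2=o_{\mathbb P}(1).$$

Lemmas 2.1 and 2.2 show that $\hat T$ converges in distribution to $N(0,1)$. As $R\to1$ in probability, Slutsky's theorem gives, for any $\sigma_+\ge\sigma$,

$$\mathbb P(|\hat T|\le zR)\to1-\alpha. \tag{A.4}$$

When $\sigma_+=\sigma$, this probability is $\mathbb P(\mathcal E)$ by (3). Assumption 2.3(a) was not used, and $L(X)$ served only to bound $\sum_iH_{ii}^2$. ∎

### A.4. Proof of Theorem 2.2

Let $\theta=\sigma/\sigma_+\in(0,1]$ and $v=\eta_M/\|\eta_M\|$. By (2), $\hat T=v^\top(\tau\epsilon/\sigma-\theta RZ)/\sqrt{\theta^2+\tau^2}$. Hence

$$\frac{\tau}{\sigma_+}v^\top\{g(Y)-\mu\}=\theta\sqrt{\theta^2+\tau^2}\;\hat T-(1-\theta^2)R\,v^\top Z. \tag{A.5}$$

The event $\mathcal E$ says that (A.5) has absolute value at most $zR\sqrt{1+\tau^2}$. Because $\theta+(1-\theta^2)/2\le1$, this holds whenever $|\hat T|\le zR$ and $2|v^\top Z|<z\sqrt{1+\tau^2}$. A union bound and (A.4) give (4). ∎

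### A.5. The Counterexample in Remark 2.1

Take standard normal errors, $\mu=0$, and $\hat\sigma=\sigma_+=1/\theta$ for a fixed $\theta\in(0,1)$. Use the design of Example 1 with $n=p^4\to\infty$, and set $h_n=1/n$ and $\tau=2\sqrt p$. Let $M=\{j:(Q^\top f(Y))_j>0\}$ and $\eta_M=Qs/\sqrt p$, where $s_j=1$ for $j\in M$ and $s_j=-1$ otherwise. Assumptions 2.1–2.4 hold, and $\|\eta_M\|=1$.

The variable $\eta_M^\top Z=p^{-1/2}\sum_jG_j\operatorname{sign}(aW_j+bG_j)$ has mean $b\sqrt{2p/\pi}$ and variance at most one. Since $b\to1$, the ratio $\eta_M^\top Z/\sqrt{1+\tau^2}$ tends in probability to $m=1/\sqrt{2\pi}<1/2$. With $1-h_n$ in place of $z$, the bound (4) would therefore assert (1). However, (A.5) shows that the coverage tends to $\mathbb P(|\theta\zeta-(1-\theta^2)m|\le z)$, where $\zeta\sim N(0,1)$. If $z<m$, this limit is below $1-\alpha$ for all small enough $\theta$.
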